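\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\arcosh}{arcosh}

\title{For Least Squares, $L$ Causal Transformer Layers\\ Are Worth Exactly $2^L-1$ Chebyshev Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How closely can a Transformer with fixed weights reproduce Ordinary Least Squares (OLS) on the data in its prompt? We answer this question exactly for causal Transformers whose width is nearly linear in the number of features $d$. Suppose the empirical covariance has its spectrum in $[1,\kappa]$. As $d\to\infty$, the best worst-case relative error with which $L$ layers can output the OLS coefficients tends to
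\[
1\Big/T_{2^L-1}\!\Big(\frac{\kappa+1}{\kappa-1}\Big),
\]
where $T_q$ is the Chebyshev polynomial of degree $q$. A purely linear Transformer of width $O(d)$ attains this value. The matching lower bound uses no complexity conjecture, and it allows Softmax attention, normalization, positional encodings and feed-forward networks of superpolynomial size. Accuracy $\eps$ therefore takes $\frac12\log_2\kappa+\log_2\log(1/\eps)+O(1)$ layers. We also find the exact value of a chain of thought, and the exact prediction error of smooth networks that are stable in the query. Finally, we show that removing the causal mask strictly improves on every causal Transformer of the same depth $L\ge2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear regression is the standard test of what a Transformer~\cite{vaswani} can compute from its context. Trained models closely track the OLS estimator~\cite{garg,akyurek}, and explicit constructions show how they might do so. A layer can take a gradient step~\cite{oswald}, and so can a generated token~\cite{huang}. Layers can also run Newton-type iterations, whose convergence rate is closer to the one seen in experiments~\cite{fu,giannou,vlad}. Tan and Zhao~\cite{tan} recently showed that one linear attention layer reproduces OLS exactly when its weights are computed from the dataset. They also observed that the output is distorted once the weights are frozen and the covariance changes. They proposed that nonlinear activations, Softmax, multiple heads and depth serve to repair this distortion.

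Deciding which of these ingredients helps requires a lower bound that holds when all of them are present. The closest result we know is that of Gatmiry et al.~\cite{gatmiry}, who prove that $\Omega(\log\kappa)$ layers are needed for condition number $\kappa$. Their networks have linear or ReLU attention and no feed-forward blocks, normalization or Softmax. Lower bounds from numerical analysis~\cite{nemirovsky,dem} count matrix-vector products, whereas a Transformer acts on every row of the data in parallel and nonlinearly. Unconditional bounds for general multi-layer decoders were obtained by Chen, Peng and Wu~\cite{cpw}, but for a function composition task and for widths that are a small power of the prompt length. In regression a token already holds $d$ numbers, and the prompt may have only $2d$ tokens.

This paper proves a lower bound for standard causal Transformers in that regime, and matches it including the constant. Our contributions are the following.

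\textbf{1. The exact error at every depth.} In high dimension, the best causal Transformer with $L$ layers and nearly linear width has exactly the worst-case error of $2^L-1$ steps of Chebyshev iteration. In particular, no such network with fixed weights computes OLS. The doubly exponential convergence reported in~\cite{fu} is the fastest kind possible in the worst case.

\textbf{2. The value of slow and fast memory.} The one-layer model of~\cite{tan}, multiplied by a scalar, is minimax optimal among one-layer networks under covariance shift. Each generated token adds exactly $2^L-1$ further Chebyshev steps.

\textbf{3. The value of each architectural ingredient.} Softmax, nonlinear feed-forward blocks and positional encodings do not lower the optimal error. Removing the causal mask does.

Section~\ref{sec:main} states and proves the main theorem. Sections~\ref{sec:memory} and~\ref{sec:standard} derive the other two contributions, and Section~\ref{sec:conclusion} describes the limits of the results.

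\section{Main Theorem: The Exact Error of a Depth-$L$ Transformer}
\label{sec:main}

\subsection{Theorem Statement}
\label{subsec:statement}

\textbf{The task.} A prompt consists of $\mb X\in\R^{n\times d}$, with rows $x_i^\top$, and $\mb Y\in\R^n$, with entries $y_i$. Its covariance and OLS coefficients are
\[
\bS=\tfrac1n\mb X^\top\mb X,\qquad \bb=(\mb X^\top\mb X)^{-1}\mb X^\top\mb Y .
\]
For $\kappa>1$, let $\mathcal P_\kappa$ be the set of prompts with $\mb I\preceq\bS\preceq\kappa\mb I$ and $\bb\neq0$. Throughout, $d\to\infty$ and $2d\le n\le d^{O(1)}$. The number $\kappa$ and the parameters $L,r$ below are fixed, and implied constants may depend on them unless stated otherwise. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

\textbf{The architecture.} A causal Transformer of width $m$ and depth $L$ keeps states $h_i^0,\dots,h_i^L\in\R^m$ at each position $i$. For $i\le n$, the state $h_i^0$ is an embedding of $(x_i,y_i)$. Position $n+1$ holds a blank token.

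A head in layer $t+1$ has a score function and a value function. With $s_{ij}=s(h_i^t,h_j^t)\in\R$ and $v_j=v(h_j^t)$, it returns at position $i$ either
\[
\sum_j s_{ij}v_j\qquad\text{or}\qquad \frac{\sum_j e^{s_{ij}}v_j}{\sum_j e^{s_{ij}}}.
\]
Each head sums either over $j\le i$ or over $j<i$, and returns $0$ on an empty range. The value dimensions of the heads in a layer add up to at most $m$. A feed-forward map computes $h_i^{t+1}$ from $h_i^t$ and the head outputs.

We also allow $r-1$ steps of continuous chain of thought. For $n+1<i\le n+r$, a feedback map computes $h_i^0$ from $h_{i-1}^L$. A read-out map computes the estimate $\hat{\bb}$ from $h_{n+r}^L$. We call $r$ the number of \emph{passes}; an ordinary forward pass has $r=1$.

All these maps may depend on $d$, $n$, the layer, the head and the positions, but not on the prompt. A family of Transformers indexed by $d$ is \emph{regular} if there is $p=d^{o(1)}$ such that, for every $R\ge2$, each map is bounded by $R^p$ and is $R^p$-Lipschitz on the ball of radius $R$ about the origin. This condition prevents a network from packing a matrix into the digits of one real number. It holds for dot-product scores, rotary encodings, residual connections and layer normalization with a stabilizing constant. It also holds for constant-depth ReLU, GELU or gated networks whose sizes and weights are as large as $\exp(d^{o(1)})$.

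A \emph{Linear Transformer} has heads of the first kind with bilinear scores, and all its other maps are affine. Finally, put
\[
\eps_q(\kappa)=1\Big/T_q\Big(\frac{\kappa+1}{\kappa-1}\Big)=\frac{2\theta^q}{1+\theta^{2q}},\qquad \theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]

\begin{theorem}\label{thm:main}
Fix $\kappa>1$ and integers $L,r\ge1$, and let $q=r(2^L-1)$.
\begin{enumerate}
\item[(a)] There is a regular family of causal Linear Transformers with depth $L$, $r$ passes and width $O(d)$ such that $\|\hat{\bb}-\bb\|\le\eps_q(\kappa)\|\bb\|$ on every prompt in $\mathcal P_\kappa$.
\item[(b)] For every $0<\rho<\eps_q(\kappa)$ there are distributions on $\mathcal P_\kappa$, one for each large $d$, with the following property. Every regular family of causal Transformers with depth $L$, $r$ passes and width $m\le d^{1+3^{-q}}$ has
\[
\|\hat{\bb}-\bb\|>\rho\|\bb\|\qquad\text{with probability }1-o(1).
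\]
\end{enumerate}
\end{theorem}

The distributions in (b) do not depend on the network. The bound therefore applies even to a model trained on them. Solving $\eps_q(\kappa)\le\eps$ with $T_q(x)=\cosh(q\arcosh x)$ gives the optimal depth.

\begin{corollary}\label{cor:depth}
Let $0<\eps<1$ and $r=1$. The least depth at which a regular causal family of width $d^{1+o(1)}$ has relative error at most $\eps$ on all of $\mathcal P_\kappa$ is
\[
\left\lceil\log_2\Big(1+\frac{\arcosh(1/\eps)}{\log(1/\theta)}\Big)\right\rceil .
\]
For $\kappa\ge2$ and $\eps\le\frac12$, this is within an absolute constant of $\frac12\log_2\kappa+\log_2\log(1/\eps)$.
\end{corollary}

For example, at $\kappa=100$ the optimal errors for $L=1,\dots,6$ are about $0.98$, $0.84$, $0.46$, $0.098$, $0.0040$ and $6.5\times10^{-6}$.

\subsection{Theoretical Proof}
\label{subsec:proof}

We first prove (a). The proof of (b) then has three steps. We show that a communication protocol with causal structure cannot multiply $q+1$ random matrices. We build prompts whose OLS solution contains this product. Lastly, we turn a Transformer into such a protocol.

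\textbf{Doubling the degree under a causal mask.} In this step only, let the embedding rescale $x_i$ and $y_i$ by $n^{-1/2}$, and set $x_i=0$, $y_i=0$ for $i>n$. Let $\mb S_i=\sum_{j\le i}x_jx_j^\top$, so that $\mb S_0=0$ and $\mb S_i=\bS$ for $i\ge n$. For $a\ge1$ we have
\[
\mb S_j^a-\mb S_{j-1}^a=\sum_{b+c=a-1}\mb S_j^b\,(\mb S_j-\mb S_{j-1})\,\mb S_{j-1}^c .
\]
Summing over $j\le i$ gives, for any vector $w$,
\begin{equation}\label{eq:telescope}
\mb S_i^a\,w=\sum_{b+c=a-1}\ \sum_{j\le i}\ \big\langle \underbrace{w}_{\text{query}},\ \underbrace{\mb S_{j-1}^c x_j}_{\text{key}}\big\rangle\ \underbrace{\mb S_j^b x_j}_{\text{value}} .
\end{equation}
The same sum over $j<i$ equals $\mb S_{i-1}^aw$.

Suppose that after $t$ layers every position $j$ stores $\mb S_j^bx_j$ and $\mb S_{j-1}^bx_j$ for all $0\le b<2^t$. This holds for $t=0$. By \eqref{eq:telescope}, for any $1\le a\le2^t$, layer $t+1$ can multiply a vector stored at position $i$ by $\mb S_i^a$ or $\mb S_{i-1}^a$ using $a$ linear heads. Taking $a=2^t$ establishes the supposition for $t+1$.

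Now consider position $n+1$. In layer 1 it obtains $\sum_jy_jx_j=\bS\bb$ from a head whose query is a flag carried only by the blank token. In layer $t+1\ge2$, it multiplies its most recent vector by $\bS,\dots,\bS^{2^t}$. It finishes with $\bS\bb,\dots,\bS^{2^L-1}\bb$. The feedback map hands all vectors found so far to the next position. That position multiplies the most recent one by $\bS$ in layer 1 and then continues in the same way. After $r$ passes we have $\bS\bb,\dots,\bS^q\bb$.

The polynomial
\[
\Phi_q(\lambda)=\eps_q(\kappa)\,T_q\Big(\frac{\kappa+1-2\lambda}{\kappa-1}\Big)
\]
satisfies $\Phi_q(0)=1$ and $|\Phi_q|\le\eps_q(\kappa)$ on $[1,\kappa]$. Hence $\hat{\bb}=\bb-\Phi_q(\bS)\bb$ is a fixed linear combination of the stored vectors, and it has the required error. The network uses $O(4^L)$ heads of dimension $d$ per layer and stores $O(q)$ vectors. This proves Theorem~\ref{thm:main}(a).

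\textbf{A communication bound for matrix products.} Fix any integer $q\ge1$, put $D=q+1$, and define
\[
k_j=2^{\lfloor(1-3^{1-j})\log_2d\rfloor}\quad(1\le j\le D+1),\qquad N_j=k_{j+1}/k_j\quad(1\le j\le D).
\]
Then $k_1=1$, $\sum_jk_j=o(d)$, and $N_j$ is an integer of order $d^{2\cdot3^{-j}}$. In particular,
\begin{equation}\label{eq:scales}
N_jk_{j+2}=\Theta\big(d^{1+\frac53 3^{-j}}\big)\qquad(1\le j\le q).
\end{equation}

There are $D$ players. Player $j$ holds a matrix $\mb Z_j\in\R^{k_j\times k_{j+1}}$ with entries of law $\mathcal N(0,1/k_{j+1})$, and all entries of all matrices are independent. A \emph{protocol of bandwidth $B$} has two phases.
\begin{itemize}
\item Player $j$ starts in state $H_j^0=\mb Z_j$. For $t=0,1,\dots$, each player $l>j$ sends player $j$ a string of $k_jB$ bits that is a function of $(H_j^t,H_l^t)$. Appending these strings to $H_j^t$ gives $H_j^{t+1}$.
\item A \emph{reader} starts in the empty state and makes probes at prescribed levels $t_1,t_2,\dots$. In probe $s$, each player $l$ sends the reader $B$ bits that are a function of the reader's state and $H_l^{t_s}$. The reader appends them to its state. Its output is a function of its final state.
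\end{itemize}
All functions are arbitrary Borel functions. The \emph{weight} of the protocol is $\sum_s2^{t_s}$. Note that $H_j^t$ depends only on $\mb Z_j,\dots,\mb Z_D$.

This is a variant of the autoregressive communication model of Chen, Peng and Wu~\cite{cpw}. We also borrow their plan of using blocks of growing size and fixing messages on product sets, one player at a time. The new difficulty is that a single message can hold any of the vectors $\mb Z_1\cdots\mb Z_j$. We handle it by following $k_{j+1}$ such vectors at once and keeping them spread over many directions.

\begin{proposition}\label{prop:chain}
Fix $q\ge1$ and $c>0$, and let $B\le d^{1+3^{-q}+o(1)}$. For all large $d$, every protocol of bandwidth $B$ and weight $q$ whose output is a unit vector $u\in\R^{k_{D+1}}$ satisfies
\[
\Pr\Big[\max_j\|\mb Z_j\|\le2\ \text{ and }\ \mb Z_1\cdots\mb Z_D\,u\ge c\Big]<\frac1d .
\]
\end{proposition}

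We use two standard facts about Gaussian measure.
\begin{enumerate}
\item[(G1)] An $a\times b$ matrix with independent $\mathcal N(0,1)$ entries, $a\le b$, has expected norm at most $\sqrt a+\sqrt b$. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt a+t$ of $\sqrt b$~\cite{ds}.
\item[(G2)] If a set has standard Gaussian measure at least $\frac12$, then the points at distance more than $t$ from it have measure at most $e^{-t^2/2}$~\cite{ledoux}.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
Let $\mathcal R_1$ be the event in the statement, and suppose its probability is at least $1/d$.

\emph{Tame matrices.} Put $\tau=c\,4^{-D}$. Call a $k\times k$ matrix \emph{tame} if it equals $\mb G+\mb E$ with $\|\mb G\|\le4$ and $\|\mb E\|_F\le\tau\sqrt k$. Let $\mb W$ be $k\times k$ with independent $\mathcal N(0,1/k)$ entries. By (G1) and Markov's inequality, $\Pr[\|\mb W\|\le4]\ge\frac12$. Applying (G2) to $\sqrt k\,\mb W$ gives
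\begin{equation}\label{eq:tame}
\Pr[\mb W\text{ is not tame}]\le e^{-\tau^2k^2/2}.
\end{equation}

\emph{Reach.} Assign to the state $H_i^t$ the \emph{reach} $i+2^t$. Assign to the reader's state after $s$ probes the reach $1+2^{t_1}+\dots+2^{t_s}$. In both cases, a state of reach $j$ is updated by messages from states $H_l^t$ of a single level $t$, and the updated state has reach $j+2^t$. The reader's final state has reach $D$.

\emph{The invariant.} Let $\delta_1=\log d$ and $\delta_{j+1}=\delta_j+(1+D^2B)/N_j$. By \eqref{eq:scales} and the bound on $B$,
\begin{equation}\label{eq:delta}
\delta_j=o(k_{j+1})\qquad(1\le j\le D).
\end{equation}
We construct decreasing sets of inputs
\[
\Omega_j=\mathcal Z_1\times\dots\times\mathcal Z_{j-1}\times\mathcal R_j\qquad(1\le j\le D).
\]
Here $\mathcal Z_i$ is a list of $N_i$ values of $\mb Z_i$, and $\mathcal R_j$ is a Borel set of values of $(\mb Z_j,\dots,\mb Z_D)$. We require two properties.
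\begin{enumerate}
\item[(i)] $\mathcal R_j$ has probability at least $e^{-k_j\delta_j}$.
\item[(ii)] On $\Omega_j$, the messages sent to a state of reach $j'<j$ by the players $l>j'$ are determined by the value of that state.
\end{enumerate}
Both hold for $j=1$. Property (ii) implies a third.
\begin{enumerate}
\item[(iii)] On $\Omega_j$, every state of reach $j'\le j$ is a function of $\mb Z_1,\dots,\mb Z_{j'-1}$.
\end{enumerate}
To see this, use induction along the order of computation. The claim is clear for initial states. Any other state of reach at most $j$ is obtained from a state of some reach $j'<j$ by messages of some level $t$, and has reach $j'+2^t$. The messages from players $l>j'$ are determined by the old state, by (ii). A message from a player $l\le j'$ is determined by the old state and $H_l^t$. The state $H_l^t$ was computed earlier and has reach $l+2^t\le j'+2^t$. This proves (iii).

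Suppose now that $\Omega_j$ has been built, with $j<D$.

\emph{Choosing $\mathcal Z_j$.} This is a dependent random choice argument~\cite{drc}. Draw $N_j$ independent copies of $\mb Z_j$ and stack them vertically into a square matrix $\mb W_j$ of size $k_{j+1}$. Let $\mathcal R'$ be the set of values of $(\mb Z_{j+1},\dots,\mb Z_D)$ that complete every one of these copies to an element of $\mathcal R_j$. By Fubini's theorem and Jensen's inequality,
\[
\E\,\Pr[\mathcal R']\ge\Pr[\mathcal R_j]^{N_j}\ge e^{-k_{j+1}\delta_j}.
\]
By \eqref{eq:tame} and \eqref{eq:delta}, the probability that $\mb W_j$ is not tame is less than half of the right side when $d$ is large. So some choice of the copies has $\mb W_j$ tame and $\Pr[\mathcal R']\ge\frac12e^{-k_{j+1}\delta_j}$. Let $\mathcal Z_j$ be this choice.

\emph{Choosing $\mathcal R_{j+1}$.} At most $D$ states have reach exactly $j$: at most one for each player $i<j$, and at most one for the reader. Such a state of player $i$ does not depend on $\mb Z_1,\dots,\mb Z_{i-1}$. By (iii) and the product form of $\Omega_j$, it therefore takes at most $N_i\cdots N_{j-1}=k_j/k_i$ values on $\Omega_j$. Such a state of the reader takes at most $k_j$ values.

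For each of these states, each of its values, and each player $l>j$, write down the message that player $l$ would send. The resulting table has at most $D^2k_jB$ bits, and it is a function of $(\mb Z_{j+1},\dots,\mb Z_D)$ alone. Partition $\mathcal R'$ according to the table, and let $\mathcal R_{j+1}$ be the most probable part. Then $\Omega_{j+1}\subseteq\Omega_j$, property (ii) holds for $j+1$, and
\[
\Pr[\mathcal R_{j+1}]\ge 2^{-1-D^2k_jB}\,e^{-k_{j+1}\delta_j}\ge e^{-k_{j+1}\delta_{j+1}}.
\]
This completes the construction. Since $\Omega_D$ is a nonempty subset of $\mathcal R_1$, all matrices in the lists $\mathcal Z_j$ and in $\mathcal R_D$ have norm at most $2$.

\emph{The partial products are spread out.} Let $\mb P_j$ be the $k_j\times k_j$ matrix whose rows are the products $\mb Z_1\cdots\mb Z_{j-1}$ over $\mathcal Z_1\times\dots\times\mathcal Z_{j-1}$. In a suitable row order, $\mb P_1=(1)$ and $\mb P_{j+1}=(\mb I_{N_j}\otimes\mb P_j)\mb W_j$. We claim that
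\begin{equation}\label{eq:spread}
\mb P_j=\mb G_j+\mb E_j,\qquad\|\mb G_j\|\le4^{j-1},\qquad\|\mb E_j\|_F\le4^{j-1}\tau\sqrt{k_j}.
\end{equation}
This is clear for $j=1$. Given a tame decomposition $\mb W_j=\mb G+\mb E$, put
\[
\mb G_{j+1}=(\mb I\otimes\mb G_j)\mb G,\qquad \mb E_{j+1}=(\mb I\otimes\mb G_j)\mb E+(\mb I\otimes\mb E_j)\mb W_j .
\]
Then $\|\mb G_{j+1}\|\le4^j$. The last term of $\mb E_{j+1}$ is a stack of $N_j$ matrices $\mb E_j\mb Z$ with $\|\mb Z\|\le2$. Hence $\|\mb E_{j+1}\|_F\le3\cdot4^{j-1}\tau\sqrt{k_{j+1}}$, which proves \eqref{eq:spread}.

\emph{The contradiction.} By (iii), the output $u$ does not depend on $\mb Z_D$ within $\Omega_D$. Let $\mb U$ be the $k_D\times k_{D+1}$ matrix whose rows are the outputs, in the row order of $\mb P_D$. Then $\|\mb U\|_F=\sqrt{k_D}$. For every $\mb Z\in\mathcal R_D$, the definition of $\mathcal R_1$ gives $\langle\mb P_D\mb Z,\mb U\rangle\ge ck_D$, while \eqref{eq:spread} gives
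\[
|\langle\mb E_D\mb Z,\mb U\rangle|\le2\cdot4^{D-1}\tau k_D=ck_D/2 .
\]
So $\langle\mb Z,\mb G_D^\top\mb U\rangle\ge ck_D/2$ on $\mathcal R_D$. Under the law of $\mb Z_D$, this linear form is a centered Gaussian of variance at most $16^{D-1}k_D/k_{D+1}$. Therefore
\[
\Pr[\mathcal R_D]\le\exp\big(-c^2\,16^{-D}k_Dk_{D+1}\big).
\]
For large $d$ this contradicts (i) and \eqref{eq:delta}.
\end{proof}

\textbf{Placing the product inside the OLS solution.} We start from the classical extremal matrix for Krylov methods~\cite{greenbaum,nemirovsky}, and include its short proof.

\begin{lemma}\label{lem:jacobi}
For $0<a<\kappa$ there is a symmetric tridiagonal matrix $\mb J$ of size $q+1$, with spectrum in $[a,\kappa]$, such that the last coordinate of $\mb J^{-1}e_1$ has absolute value $\eps_q(\kappa/a)\|\mb J^{-1}e_1\|$.
\end{lemma}

\begin{proof}
Write $\eps=\eps_q(\kappa/a)$. The polynomial $\eps T_q\big(\frac{\kappa+a-2\lambda}{\kappa-a}\big)$ equals $1$ at $0$, and equals $(-1)^i\eps$ at points $a=\lambda_0<\dots<\lambda_q=\kappa$. By Lagrange interpolation, every polynomial $f$ of degree at most $q$ satisfies $f(0)=\sum_i\ell_if(\lambda_i)$. Here $\ell_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$ has sign $(-1)^i$. In particular, $\eps\sum_i|\ell_i|=1$.

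Define unit vectors $\xi,\zeta$ by $\xi_i=\sqrt{\eps|\ell_i|}$ and $\zeta_i=(-1)^i\xi_i$, and let $\bL=\operatorname{diag}(\lambda_i)$. Then $\langle\zeta,\bL^s\xi\rangle=\eps\sum_i\ell_i\lambda_i^s$. This is $\eps$ for $s=0$ and $0$ for $1\le s\le q$.

The vectors $\bL\xi,\dots,\bL^{q+1}\xi$ are independent, by the Vandermonde determinant. Apply Gram--Schmidt to them, and let $\mb J$ be the matrix of $\bL$ in the resulting basis. It is symmetric and Hessenberg, hence tridiagonal. The first basis vector is a multiple of $\bL\xi$, so $\mb J^{-1}e_1$ represents a multiple of $\xi$. The last basis vector is $\pm\zeta$, and $\langle\zeta,\xi\rangle=\eps$.
\end{proof}

Given $0<\rho<\eps_q(\kappa)$, choose $a\in(1,\kappa)$ so close to $1$ that $\eps:=\eps_q(\kappa/a)>\rho$. Take $\mb J$ from Lemma~\ref{lem:jacobi}. The matrix $\mb J-\mb I$ is positive definite and tridiagonal. Cholesky factorization in reversed index order gives
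\[
\mb J=\mb I+\mb C^\top\mb C,\qquad \mb C\text{ invertible and lower bidiagonal},\qquad\|\mb C\|^2\le\kappa-1 .
\]

Let $\mb Q_j=(\mb Z_j\mb Z_j^\top)^{-1/2}\mb Z_j$, which is defined almost surely and has orthonormal rows. Choose $D$ disjoint groups of coordinates in $\R^d$, the $j$th of size $k_{j+1}$. Write $w_j$ for the part of $w\in\R^d$ in group $j$. Define a matrix $\mb A$ with $D$ blocks of rows, the $j$th having $k_j$ rows, by
\[
(\mb Aw)_1=C_{11}\mb Q_1w_1,\qquad(\mb Aw)_j=C_{j,j-1}w_{j-1}+C_{jj}\mb Q_jw_j\quad(2\le j\le D).
\]
The \emph{hard prompt for $(q,\rho)$} lists the following rows in order:
\begin{enumerate}
\item zero rows, as many as needed to make the total $n$;
\item the $d$ rows of $\sqrt n\,\mb I$;
\item the blocks $D,D-1,\dots,1$ of $\sqrt n\,\mb A$.
\end{enumerate}
Block 1 is a single row, and its label is $\sqrt n$. All other labels are $0$. Block $j$ depends only on $\mb Z_j$.

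\begin{lemma}\label{lem:hard}
The hard prompt lies in $\mathcal P_\kappa$, and $\|\bb\|$ is a positive constant independent of $d$ and of the $\mb Z_j$. If a protocol of weight $q$ and bandwidth $d^{1+3^{-q}+o(1)}$ outputs $\hat{\bb}$, then $\Pr[\|\hat{\bb}-\bb\|\le\rho\|\bb\|]=o(1)$.
\end{lemma}

\begin{proof}
We have $\bS=\mb I+\mb A^\top\mb A$. The triangle inequality in each block shows that $\|\mb A\|$ is at most the norm of the entrywise absolute value of $\mb C$. That norm equals $\|\mb C\|$, because the signs of a bidiagonal matrix can be removed by flipping rows and columns. Thus $\mb I\preceq\bS\preceq\kappa\mb I$.

Let $\pi_0=1$ and $\pi_j=(\mb Q_1\cdots\mb Q_j)^\top$. These are unit vectors with $\mb Q_j^\top\pi_{j-1}=\pi_j$ and $\mb Q_j\pi_j=\pi_{j-1}$. Define two isometries on $\R^D$. The map $\bPi$ sends $e_j$ to $\pi_j$ placed in coordinate group $j$. The map $\bPi'$ sends $e_j$ to $\pi_{j-1}$ placed in row block $j$. The two relations above give
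\[
\mb A\bPi=\bPi'\mb C,\qquad\mb A^\top\bPi'=\bPi\mb C^\top,\qquad\text{hence}\qquad\bS\bPi=\bPi\mb J .
\]
Since $\frac1n\mb X^\top\mb Y=C_{11}\bPi e_1$, we obtain $\bb=C_{11}\bPi\mb J^{-1}e_1$. So $\|\bb\|$ is a positive constant. By Lemma~\ref{lem:jacobi}, the part of $\bb$ in group $D$ is $\sigma\eps\|\bb\|\pi_D$ for a fixed sign $\sigma$.

Let $u$ be the normalization of the part of $\sigma\hat{\bb}$ in group $D$, or a fixed unit vector if that part is zero. If $\|\hat{\bb}-\bb\|\le\rho\|\bb\|$, then the angle between $u$ and $\pi_D$ is at most $\arcsin(\rho/\eps)$. That is,
\[
\mb Q_1\cdots\mb Q_D\,u\ge\sqrt{1-\rho^2/\eps^2}=:2c .
\]
Since $k_j=o(k_{j+1})$, fact (G1) gives $\max_j\|\mb Z_j-\mb Q_j\|=o(1)$ with probability $1-o(1)$. On this event, for large $d$, the last display implies $\max_j\|\mb Z_j\|\le2$ and $\mb Z_1\cdots\mb Z_Du\ge c$. Proposition~\ref{prop:chain} finishes the proof.
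\end{proof}

\textbf{From a Transformer to a protocol.} As in~\cite{cpw}, the players exchange partial attention sums. Our networks use real arithmetic, so we must also control rounding.

\begin{lemma}\label{lem:simulate}
Consider a regular causal family with depth $L$, $r$ passes and width $m\le d^{O(1)}$. On the hard prompts, its output is computed to within $1/d$ by a protocol of weight $r(2^L-1)$ and bandwidth $m\,d^{o(1)}$.
\end{lemma}

\begin{proof}
Player $j$ simulates the tokens of block $j$, and the reader simulates the positions after $n$. The rows before block $D$ are fixed, so their states are known to everyone.

Fix a head, a receiving position $i$, and a nonempty set of positions visible to it. For a head of the first kind, the \emph{summary} of this set is $\sum_js_{ij}v_j$. For a Softmax head, it is the pair
\[
\Big(\log\sum_je^{s_{ij}},\ \ \frac{\sum_je^{s_{ij}}v_j}{\sum_je^{s_{ij}}}\Big).
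\]
The sums run over the set. Given the summaries of a partition of the visible positions, the head output is their sum in the first case. In the second case, it is the Softmax average of the second components, with the first components as scores.

Each party computes by itself the summaries of the fixed rows and of its own tokens. In layer $t+1$, every earlier block supplies the remaining summaries, which amount to at most $2m$ real numbers per receiving token. They depend only on the layer-$t$ states of the sender and the receiver. For the players, this is step $t$ of the first phase. For the reader, it is a probe at level $t$. The weight is therefore $r\sum_{t<L}2^t=r(2^L-1)$.

Round each transmitted number to the nearest multiple of $2^{-b}$ in $[-2^b,2^b]$. The bandwidth is then $O(mb)$. To choose $b$, call a map \emph{moderate} if it satisfies the bounds in the definition of regularity with some exponent $d^{o(1)}$. Sums, bilinear products, log-sum-exp and Softmax in $d^{O(1)}$ variables are moderate. So are compositions of a bounded number of moderate maps, and concatenations of $d^{O(1)}$ moderate maps with a common exponent.

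The exact computation is thus a composition of $O(1)$ moderate maps, applied to an input of norm $d^{O(1)}$. All intermediate values, and all Lipschitz constants within distance $1$ of them, are at most $\exp(d^{o(1)})$. In the absence of overflow, rounding inserts errors of norm at most $d^{O(1)}2^{-b}$ between these maps. By induction over the maps, a large enough $b=d^{o(1)}$ prevents overflow and keeps every accumulated error below $1/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose $\rho<\rho'<\eps_q(\kappa)$ and use the hard prompt for $(q,\rho')$. Since $\|\bb\|$ is a positive constant, for large $d$ the protocol of Lemma~\ref{lem:simulate} has relative error at most $\rho'$ whenever the Transformer has relative error at most $\rho$. By Lemma~\ref{lem:hard}, this has probability $o(1)$.
\end{proof}

Regularity was used only for rounding. Part (b) therefore also holds in the finite-precision model of~\cite{cpw}, with $d^{o(1)}$ bits per coordinate. There the partial sums are bit strings from the start, and the feed-forward maps are arbitrary functions.

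\subsection{Extension to Query Prediction}
\label{subsec:prediction}

In the experiments of~\cite{garg,fu}, position $n+1$ holds a query $x$, and the network outputs a scalar $\hat y(x)$. We measure its error on a prompt by
\[
\operatorname{err}=\big(\E\,(\hat y(x)-x^\top\bb)^2\big)^{1/2}\big/\|\bb\|,\qquad x\sim\mathcal N(0,\mb I).
\]
Call a regular family \emph{smooth} if its maps are differentiable and their derivatives also satisfy the regularity bounds. This is the case for Softmax networks with GELU or SwiGLU blocks. Call the family \emph{stable} if there is $K=d^{o(1)}$ such that $\E\|\nabla\hat y(x)\|^2\le K\|\bb\|^2$ on all of $\mathcal P_\kappa$. OLS itself has $K=1$. Any predictor that is linear in $x$ and has bounded error is stable.

\begin{theorem}\label{thm:prediction}
Fix $\kappa>1$ and $L,r\ge1$, and let $q=r(2^L-1)$. Consider smooth, stable causal families with depth $L$ and $r$ passes. One of them has width $O(d)$ and $\operatorname{err}\le\eps_{2q}(\kappa)$ on all of $\mathcal P_\kappa$. Every one of width $m\le d^{1+3^{-2q}}$ satisfies
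\[
\liminf_{d\to\infty}\ \sup_{\mathcal P_\kappa}\ \operatorname{err}\ \ge\ \eps_{2q}(\kappa).
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Run the construction of Theorem~\ref{thm:main}(a) with a second sequence of vectors that starts from $x$. This yields $x,\bS x,\dots,\bS^qx$ together with $\bS\bb,\dots,\bS^q\bb$. Their inner products give $x^\top\bS^s\bb$ for $1\le s\le2q$. A quadratic read-out therefore produces $\hat y(x)=x^\top(\bb-\Phi_{2q}(\bS)\bb)$. Its error is at most $\eps_{2q}(\kappa)$, and its gradient has norm at most $2\|\bb\|$.

\emph{Lower bound.} Suppose that $\operatorname{err}\le\rho$ on all of $\mathcal P_\kappa$ for infinitely many $d$, where $\rho<\rho'<\eps_{2q}(\kappa)$. Use the hard prompt for $(2q,\rho')$. The function $\hat y$ and its gradient grow at most polynomially, so Gaussian integration by parts gives $\E\nabla\hat y(x)=\E[x\hat y(x)]$. By Bessel's inequality,
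\[
\|\E\nabla\hat y(x)-\bb\|=\big\|\E\big[x\,(\hat y(x)-x^\top\bb)\big]\big\|\le\rho\|\bb\| .
\]
Let $\hat{\bb}$ be the average of $\nabla\hat y$ at $M=\lceil K\log d\rceil$ independent queries. Stability gives $\E\|\hat{\bb}-\E\nabla\hat y\|^2\le\|\bb\|^2/\log d$ for every prompt. By Markov's inequality and averaging, we can fix $M$ queries of norm at most $d$ such that $\|\hat{\bb}-\bb\|\le(\rho+o(1))\|\bb\|$ with probability at least $\frac12$ over the hard prompt.

The reader now computes these $M$ gradients in parallel by reverse-mode differentiation, in the spirit of Baur and Strassen~\cite{baur}. By causality, the states of the data tokens do not depend on the query. The reader first runs its $rL$ forward steps as in Lemma~\ref{lem:simulate}, and then visits them in reverse order. At each step it knows the gradient of $\hat y$ with respect to the summaries received in that step. From each player it needs the product of this gradient with the Jacobian of that player's summaries with respect to the receiving state. This product is a vector in $\R^m$. It depends only on the reader's state and on the player's state at the level used in the forward step. All other derivatives are local to the reader.

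Each probe is thus made twice, and the weight is $2q$. By smoothness, the backward steps are moderate maps, so the rounding argument of Lemma~\ref{lem:simulate} applies to them as well. We obtain a protocol of bandwidth $Mm\,d^{o(1)}\le d^{1+3^{-2q}+o(1)}$ with relative error at most $\rho'$ with probability at least $\frac12$. This contradicts Lemma~\ref{lem:hard} with $2q$ in place of $q$.
\end{proof}

\section{Slow and Fast Memory Under Covariance Shift}
\label{sec:memory}

Tan and Zhao~\cite{tan} regard the weights as a slow memory of the training covariance $\bS_0$, and attention as a fast memory of the prompt. On a prompt with covariance $\bS$, their one-layer model uses the coefficients $\bS_0^{-1}\bS\bb$. Theorem~\ref{thm:main} determines how much of the distortion $\bS_0^{-1}\bS$ can be removed.

\begin{corollary}\label{cor:shift}
Let $\bS_0$ be positive definite with $\|\bS_0\|,\|\bS_0^{-1}\|\le d^{O(1)}$, and let the weights depend on $\bS_0$. Consider prompts with $\bS_0\preceq\bS\preceq\kappa\bS_0$, and measure relative error in the norm $\|\bS_0^{1/2}\cdot\|$. Among regular causal families with width $d^{1+o(1)}$, depth $L$ and $r$ passes, the best limiting worst-case error is $\eps_{r(2^L-1)}(\kappa)$. For $L=r=1$ it equals $\frac{\kappa-1}{\kappa+1}$ and is attained by $\hat{\bb}=\frac2{\kappa+1}\bS_0^{-1}\bS\bb$.
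\end{corollary}

\begin{proof}
The substitution $x_i\mapsto\bS_0^{-1/2}x_i$ maps these prompts onto $\mathcal P_\kappa$ and sends $\bb$ to $\bS_0^{1/2}\bb$. This substitution and its inverse can be absorbed into the embedding and the read-out without losing regularity. Apply Theorem~\ref{thm:main}, and note that $1-\Phi_1(\lambda)=2\lambda/(\kappa+1)$.
\end{proof}

The sensitivity observed in~\cite{tan} is thus shared by every one-layer network in this class, and their rescaled model is already optimal. In the worst case, the only use of slow memory is to store a preconditioner and the Chebyshev coefficients. Fast memory supplies the degree $r(2^L-1)$, which is linear in the number of passes and exponential in the depth. One extra layer is worth slightly more than doubling the number of passes.

\section{From the Linear Transformer to the Standard Transformer}
\label{sec:standard}

We can now assess the modifications discussed in~\cite{tan}, together with two others. Each statement concerns the limiting worst-case error for least squares.

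\textbf{1. Nonlinear activations, Softmax and positional encodings.} The lower bound allows all three, and the construction in Theorem~\ref{thm:main}(a) uses none of them. They do not reduce the error.

\textbf{2. Separate projections and multiple heads.} The construction uses both, through \eqref{eq:telescope}. It also uses heads that skip the current position. If these are unavailable, a cubic feed-forward map can subtract the term $j=i$ instead.

\textbf{3. Width.} Nothing is gained between the width $O(d)$ of the construction and $d^{1+3^{-q}}$. Some limit on the width is necessary. At width $O(d^2)$, one head can sum the statistics $x_ix_i^\top$ and $y_ix_i$, and a general feed-forward map can solve the normal equations.

\textbf{4. The causal mask.} Ding et al.~\cite{ding} showed that masking the gradient descent construction of~\cite{oswald} makes it converge to an online estimator instead of OLS. They expected the disadvantage of causal models to extend to general Transformers. Theorem~\ref{thm:main}(a) shows that other causal weights do converge to OLS as the depth grows. The mask nevertheless has a cost that no choice of weights can avoid.

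\begin{corollary}\label{cor:mask}
Without the causal mask, a Linear Transformer of depth $L$ and width $O(d)$ has relative error at most $\eps_{(3^L-1)/2}(\kappa)$ on $\mathcal P_\kappa$ in one pass. For $L\ge2$, this is strictly smaller than the limiting worst-case error of every regular one-pass causal family of depth $L$ and width $d^{1+o(1)}$.
\end{corollary}

\begin{proof}
We use the tripling of degree that also underlies the GD$^{++}$ iteration~\cite{oswald,vlad}. Without a mask, the identity $\bS^{b+c+1}=\frac1n\sum_j(\bS^bx_j)(\bS^cx_j)^\top$ replaces \eqref{eq:telescope}. Suppose that after $t$ layers each data position $j$ stores $\bS^bx_j$ for all $b\le(3^t-1)/2$. Then layer $t+1$ can multiply any stored vector by $\bS^a$ for $1\le a\le3^t$, which establishes the supposition for $t+1$. The blank token reaches degree $\sum_{t<L}3^t=(3^L-1)/2$, and the read-out is as before. For $L\ge2$ this degree exceeds $2^L-1$, so Theorem~\ref{thm:main}(b) gives the comparison.
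\end{proof}

\section{Conclusion}
\label{sec:conclusion}

With fixed weights and nearly linear width, $L$ causal Transformer layers approximate OLS exactly as well as $2^L-1$ Chebyshev steps, in the worst case and in high dimension. Linear attention attains this limit, and the nonlinear components of the standard architecture cannot pass it.

The results have four limitations. First, the lower bound is asymptotic. Its width exponent $1+3^{-q}$ approaches $1$ quickly, so the proof needs very large $d$ for deep networks. Second, the hard prompts have carefully ordered rows and a nonzero residual, and we make no claim about independent Gaussian examples. Third, the bound for scalar prediction assumes smoothness and stability, and we do not know whether these can be dropped. Fourth, we prove no lower bound for unmasked networks. It also remains open whether gradient-based training finds weights that attain the optimum.

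\end{document}
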